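\documentclass{article}

\usepackage[main=english]{babel}
\usepackage{amsmath, amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Equilibrium Uniqueness in the Three-Player Winner-Takes-All Resource Allocation Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Three players with equal budgets meet in a round-robin tournament. Each splits the budget between two matches before a random schedule is drawn, the larger allocation wins each match, and the top scorers share a prize. Nathaniel and Hassin (2026) proved that the even split is the unique symmetric equilibrium, pure or mixed, using a table of 32 tournament outcomes. We give a short proof that needs no enumeration. It combines a symmetry of the schedule with one observation: when a player who splits evenly scores at least one point, neither opponent scores more than one. The same proof excludes asymmetric equilibria.
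\end{abstract}

\section{Introduction}

We revisit the resource allocation tournament of Nathaniel and Hassin (2026), a model of a league in which each team has a fixed amount of energy to spread over its matches. A team commits to its plan before it learns the schedule, and every match goes to the side that spends more on it.

Our subject is their uniqueness theorem (Theorem 9 of their paper): with three players and a prize for first place only, $(\frac12,\frac12)$ is a symmetric equilibrium, and no other pure or mixed strategy is. Two features of the game make this awkward to verify. A player's reward depends on the match between the other two players. Moreover, draws cannot be neglected, since at the equilibrium itself every match is drawn.

Nathaniel and Hassin deal with both features by computing the whole payoff function. They divide the pure profiles into five cases and go through eight schedules in each of the four nontrivial ones (their Lemma 8 and Appendix A). The resulting table shows that the even split is an equilibrium, and that it is a profitable deviation from every other symmetric profile. They also compute payoffs directly against opponents who randomize with a common continuous density (their Remark 10 and Appendix B). That computation requires draws to have probability zero, so it does not replace the table. We know of no other proof of the theorem.

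We keep their choice of deviation and replace the table by a structural fact. A player who splits evenly finishes first, alone or jointly, whenever their own score is at least the average score of one point. This follows from a single chain of inequalities, which covers draws as well. The match between the opponents then drops out of the calculation, and only the symmetry of the player's own score is needed. The argument applies directly to mixed strategies, and it gives uniqueness among all Nash equilibria of the three-player winner-takes-all game.

The game is a relative of the Colonel Blotto game (Borel, 1921; Roberson, 2006), in which two budget-constrained players meet on several battlefields. Round-robin contests with sequential matches are studied by Krumer et al.\ (2017) and Laica et al.\ (2017), where effort is costly, and by Dagaev and Zubanov (2022), where it is drawn from a limited budget.

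Two of our ingredients have precedents. The symmetry of an opponent's allocation about $\frac12$ is used in Appendix B of Nathaniel and Hassin (2026); we apply it to all three matches at once. Our last step, which compares what the players can guarantee with the total available, is a standard maximin argument. Sandomirskiy and Wincelberg (2026) use it to obtain uniqueness in games where the total payoff falls strictly at every profile other than a distinguished one. Here the total is constant, and strictness comes from the guarantee instead. Such a guarantee is not automatic: Ge et al.\ (2025) show that in a symmetric constant-sum game with more than two players, a player may be unable to secure an equal share.

Section 2 recalls the game. Section 3 records the symmetry, which by itself settles the total points payoff for three players. Section 4 proves the uniqueness theorem, and Section 5 discusses the scope of the argument. The proofs use no outside results.

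\section{Model}

We use the model of Nathaniel and Hassin (2026) with three players, numbered $0$, $1$ and $2$. Every two players meet once.

A pure strategy is a split $(x,1-x)$ of one unit of resources, with $x\in[\frac12,1]$. The split is \emph{even} if $x=\frac12$ and \emph{uneven} otherwise. A mixed strategy is an arbitrary probability distribution of $x$.

The schedule consists of three fair coins, one per player, independent of each other and of the chosen splits. A player's coin decides which opponent faces the part $x$ and which faces the part $1-x$. These are the eight equally likely configurations of the original paper.

In a match, the larger allocation earns $1$ point and the smaller earns none, while equal allocations earn $\frac12$ each. Let $S_i$ be the total score of Player $i$, so that $S_0+S_1+S_2=3$. Scores are turned into payoffs in one of two ways:

\begin{itemize}
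    \item \textbf{Total points payoff}: Player $i$ receives $S_i$.
    \item \textbf{Winner-takes-all payoff}: The top scorers divide a unit prize equally. We write $P_i$ for the expected share of Player $i$, so that $P_0+P_1+P_2=1$.
\end{itemize}

Players maximize their expected payoffs. An equilibrium means a Nash equilibrium in pure or mixed strategies.

\section{Total points payoff: three players}

We start with a symmetry of the scores, which does not depend on the payoff scheme.

\begin{lemma}\label{lem:reverse}
Under any strategy profile, the vectors $(S_0,S_1,S_2)$ and $(2-S_0,2-S_1,2-S_2)$ have the same distribution.
\end{lemma}

\begin{proof}
Turn over all three coins. The new schedule is as likely as the old one, and every allocation $t$ has become $1-t$. Hence wins and losses are exchanged, and draws remain draws.
\end{proof}

In particular, every expected score equals $1$, whatever the players do. Under the total points payoff every profile is therefore an equilibrium, which is the content of Theorem 1 and Remark 2 of Nathaniel and Hassin (2026).

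\section{Winner-takes-all payoff: three players}

We now turn to the prize for first place. We first bound the payoff of the even split from below, and then deduce the theorem.

\begin{lemma}\label{lem:even}
Suppose that Player 0 splits evenly and that the opponents use arbitrary strategies. Let $p$ be the probability that at least one opponent splits unevenly. Then
\[
P_0\geq \frac13+\frac{p}{12}.
\]
\end{lemma}

\begin{proof}
Let Players 1 and 2 allocate $a$ and $b$ against Player 0, and hence $1-a$ and $1-b$ against each other. If $S_1>1$, then Player 1 has no loss and at least one win, that is,
\[
\tfrac12\leq a\leq b
\]
with at least one strict inequality. Player 0 then fails to beat Player 1 and loses to Player 2, so $S_0<1$. In the same way, $S_2>1$ implies $S_0<1$.

Thus, when $S_0\geq1$, neither opponent has more than one point. Player 0 takes the whole prize if $S_0>1$, and at least a third of it if $S_0=1$. Put $q=\Pr(S_0>1)$. Lemma~\ref{lem:reverse} gives $\Pr(S_0=1)=1-2q$, and so
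\begin{equation}\label{eq:payoff}
P_0\geq q+\frac{1-2q}{3}=\frac13+\frac q3 .
\end{equation}

With probability $\frac14$, the coins send both opponents' parts $1-x$ against Player 0. If at least one of their splits is uneven, Player 0 then has no loss and at least one win. Hence $q\geq p/4$.
\end{proof}

\begin{theorem}\label{thm:main}
In the three-player winner-takes-all game, the profile in which everyone plays $(\frac12,\frac12)$ is the only equilibrium, pure or mixed. In particular, $(\frac12,\frac12)$ is the unique symmetric equilibrium strategy.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:even}, the even split guarantees $\frac13$. If two players use it, at most $\frac13$ is left for the third, so the even split is a best response for that player too. The profile is therefore an equilibrium.

Conversely, in any equilibrium each player receives at least the guaranteed $\frac13$, and hence exactly $\frac13$. If some player split unevenly with positive probability, then by Lemma~\ref{lem:even} either of the others could obtain more than $\frac13$ by switching to the even split, a contradiction.
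\end{proof}

The proof is now complete. The rest of this section lists some by-products.

\begin{example}
A player with less than one point cannot finish first, so \eqref{eq:payoff} is in fact an equality. Against pure strategies of which none, one or both are uneven, we have $q=0$, $\frac12$ or $\frac14$, respectively. The even split therefore earns $\frac13$, $\frac12$ or $\frac5{12}$, in agreement with Table 1 of Nathaniel and Hassin (2026). The last value shows that the constant $\frac1{12}$ in Lemma~\ref{lem:even} cannot be improved.
\end{example}

\begin{remark}
Suppose that the three splits are drawn from a joint distribution, independently of the schedule, and that no player gains under the winner-takes-all payoff by committing in advance to a fixed split instead. (Such a distribution is called a coarse correlated equilibrium.) Then all three splits are even with probability one.
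\end{remark}

\begin{proof}
Neither lemma uses independence between the players' splits, and the uniqueness argument uses only the deviation to the even split.
\end{proof}

Nathaniel and Hassin (2026) propose a variation with both a reward for first place and a penalty for last place. For three players, Lemma~\ref{lem:reverse} expresses its payoffs in terms of those above.

\begin{remark}
Suppose that, in the three-player game, the top scorers share a reward $R\geq0$ equally and the bottom scorers share a penalty $L\geq0$ equally. If $R>L$, the profile of even splits is the only equilibrium. If $R=L$, every profile is an equilibrium. If $R<L$, the profile of even splits is not an equilibrium.
\end{remark}

\begin{proof}
By Lemma~\ref{lem:reverse}, the expected share of Player $i$ in the penalty equals the expected share $P_i$ in the reward. The expected payoff is thus $(R-L)P_i$, which together with Theorem~\ref{thm:main} gives the first two claims. By Lemma~\ref{lem:even}, a player who alone deviates to an uneven split has $P_i\leq 1-2\cdot\frac5{12}<\frac13$, and this is a gain when $R<L$.
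\end{proof}

\section{Conclusion}

The even split is the only equilibrium of the three-player winner-takes-all tournament because it secures a third of the prize, and secures strictly more as soon as an opponent departs from it. To prove this, it is enough to follow the score of the player who uses it. The other payoffs tabulated by Nathaniel and Hassin (2026) describe best responses away from equilibrium, and the theorem does not need them.

Both lemmas rely on each player having exactly two matches, so that the allocation to one match determines the allocation to the other. They do not apply to four or more players. For the winner-takes-all game with four and five players, Nathaniel and Hassin (2026) give numerical approximations, and to our knowledge an exact equilibrium has not been found.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

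\item Borel, E. (1921). La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 173, 1304--1308.

\item Dagaev, D. and Zubanov, A. (2022). Round-robin tournaments with limited resources. \emph{Social Choice and Welfare}, 59, 525--583.

\item Ge, J., Wang, Y., Li, W. and Jin, C. (2025). Securing equal share: A principled approach for learning multiplayer symmetric games. \emph{Proceedings of the 42nd International Conference on Machine Learning}, PMLR 267, 18989--19010.

\item Krumer, A., Megidish, R. and Sela, A. (2017). First-mover advantage in round-robin tournaments. \emph{Social Choice and Welfare}, 48, 633--658.

\item Laica, C., Lauber, A. and Sahm, M. (2017). Sequential round-robin tournaments with multiple prizes. CESifo Working Paper 6685.

\item Nathaniel, A. and Hassin, R. (2026). A resource allocation tournament. arXiv:2610.31418.

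\item Roberson, B. (2006). The Colonel Blotto game. \emph{Economic Theory}, 29, 1--24.

\item Sandomirskiy, F. and Wincelberg, B. (2026). Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470.

\end{list}

\end{document}
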